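# Testing symmetry of unlabeled random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much noise does it take to erase a symmetry of a graph? A group of order $k$ acts freely on $n$ vertices, a random invariant graph is observed through independent noise, and the action is hidden. The task is to tell the observation from an Erdős–Rényi graph, or from a Wigner matrix in the Gaussian version. Let $\rho$ and $I$ be the correlation and the mutual information between two edges of the same orbit. For every group of order $k=o(n/\log n)$, we prove that detection and recovery both have an all-or-nothing threshold at $knI=4\log n$. For every group of order $\Omega(n/\log n)$, the two hypotheses are asymptotically indistinguishable exactly when $k\rho\to0$.

The impossibility proof is a conditional second moment argument. Its main step shows that the overlap of two copies of the action is governed by the rank of a graph built from polylogarithmically many pairs of group elements.

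## 1 Introduction

Many graphs have an exact or approximate symmetry. Cayley graphs and regular lifts have one by construction, and a connectome is expected to have a bilateral one. If such a graph is observed once, with noise and without labels, can we tell that the symmetry is there?

Wu, Xu and Yu [WXY23] studied when two unlabeled random graphs can be recognized as correlated. Their proof splits the complete graph into the *edge orbits* of a permutation and enumerates *orbit graphs*, which are unions of edge orbits. In their work these objects arise inside a second moment calculation. Here we make them the signal.

Let $\Gamma\le S_n$ be a known group of order $k\ge2$ that acts *freely* on $[n]$, meaning that no $g\ne1$ fixes a vertex. Let $E=\binom{[n]}2$. For $\pi\in S_n$, let $\mathcal O_\pi$ be the partition of $E$ into orbits of $\pi^{-1}\Gamma\pi$.

**Problem 1** (Testing symmetry). We observe $X=(X_e)_{e\in E}$. Under $\mathcal H_0$, the entries are i.i.d. Under $\mathcal H_1$, a permutation $\pi$ is drawn uniformly and each orbit $O\in\mathcal O_\pi$ receives an independent latent variable $\xi_O$. Given these, the entries are independent, and the law of $X_e$ depends only on the latent variable of its orbit. Each entry has the same marginal law under both hypotheses. The goal is to test $\mathcal H_0$ against $\mathcal H_1$.

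Both laws are invariant under relabeling, so the unlabeled graph is a sufficient statistic. If $\Gamma$ is cyclic, the hidden object is an automorphism whose cycles all have length $k$. If $k=n$, it is a Cayley graph. We treat two models.

- (Gaussian Wigner model.) Under $\mathcal H_1$, $X_e=\sqrt\rho\,\xi_O+\sqrt{1-\rho}\,Z_e$ for $e\in O$, where the $\xi_O$ and $Z_e$ are independent standard normals.

- (Erdős–Rényi model.) Under $\mathcal H_1$, a parent orbit graph contains each orbit independently with a fixed probability $p\in(0,1)$. Its edges are kept with probability $s$ and its non-edges are added with probability $\eta$, where $0\le\eta<s\le1$ may depend on $n$. The null is $\mathcal G(n,q)$ with $q=ps+(1-p)\eta$. The case $\eta=0$ is the subsampling noise of [WXY23].

In both models, $\rho$ and $I$ denote the correlation and the mutual information between two entries in the same orbit. Let $\mathcal Q$ and $\mathcal P$ be the laws of $X$ under $\mathcal H_0$ and $\mathcal H_1$. *Strong detection* means $\mathrm{TV}(\mathcal P,\mathcal Q)\to1$, and *weak detection* means that this distance stays bounded away from $0$. The *overlap* of an estimator $\hat\pi$ is the fraction of the pairs of edges sharing an orbit of $\mathcal O_\pi$ that also share an orbit of $\mathcal O_{\hat\pi}$.

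### 1.1 Main results

Both theorems hold in both models, for an arbitrary sequence of free actions.

**Theorem 1** (Small groups). *Let $k=o(n/\log n)$ and fix $\epsilon>0$. If*
$$knI\ge(4+\epsilon)\log n,$$
*then $\mathrm{TV}(\mathcal P,\mathcal Q)=1-o(1)$, and some estimator has expected overlap $1-o(1)$. Conversely, if*
$$knI\le(4-\epsilon)\log n,$$
*then $\mathrm{TV}(\mathcal P,\mathcal Q)=o(1)$, and every estimator has expected overlap $o(1)$.*

**Theorem 2** (Large groups). *Let $k=\Omega(n/\log n)$. Then $\mathrm{TV}(\mathcal P,\mathcal Q)=o(1)$ if and only if $k\rho=o(1)$. If $k\rho\to\infty$, then $\mathrm{TV}(\mathcal P,\mathcal Q)=1-o(1)$.*

The thresholds thus depend on the group only through its order. For Gaussian noise and for subsampling, the threshold of Theorem 1 is, respectively,
$$\rho^2\sim\frac{8\log n}{kn},\qquad s^2\sim\frac{4\log n}{knp\,(\log\frac1p-1+p)}.$$
At $k=2$ these are the two sharp thresholds of [WXY23]. A hidden involution of one graph therefore becomes visible at the same point as a hidden correspondence between two graphs. In Theorem 2 the mechanism is different, and counting edges attains the threshold.

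The impossibility result also has an extremal consequence.

**Corollary 3.** *Let $n$ be even. With high probability, the least number of edges that must be added to or deleted from $\mathcal G(n,1/2)$ to give it a fixed-point-free automorphism of order two is*
$$\frac{n^2}{8}-\Big(\frac14+o(1)\Big)n^{3/2}\sqrt{\log n}.$$

**Remark 1** (Freeness is needed). In the Gaussian model, let $\Gamma$ be generated by an involution with $n/2$ fixed points. The mean of $\sum_i(\sum_jX_{ij})^2$ shifts by $\rho n^2/4$ under $\mathcal H_1$. The vector of row sums is Gaussian with covariance of norm $O(n)$, so this statistic has standard deviation $O(n^{3/2})$ under both hypotheses. Strong detection is then possible as soon as $n\rho^2\to\infty$.

**Remark 2** (Computation). Our test for Theorem 1 is an exhaustive search. Proposition 3 shows that the likelihood ratio of polylogarithmic degree has norm $1+o(1)$ whenever $k\rho\to0$ and $\rho\le n^{-\Omega(1)}$. For bounded $k$, this range extends far above the threshold, which suggests a computational gap.

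### 1.2 Test statistic and proof techniques

Let $\ell_\pi$ be the likelihood ratio given $\pi$, and put
$$L=\frac1{n!}\sum_\pi\ell_\pi,\qquad H=\Big(1-\frac1k\Big)n\log n,\qquad\beta=\frac{knI}{4\log n}.$$
There are at most $e^H$ distinct partitions $\mathcal O_\pi$, and the true one has log-likelihood about $\beta H$. Hence $\max_\pi\ell_\pi$ detects when $\beta>1$.

For the converse we compare two conjugate actions. In [WXY23], the two latent variables combine into one permutation, and the second moment factorizes over its edge orbits. Here the orbits of the two actions interlock in a large bipartite multigraph, and that factorization is unavailable. We proceed in three steps.

- A greedy choice of a few pairs of group elements defines a graph on $[n]$ with rank $r$. Rank $r$ has probability about $n^{-r}$. It bounds the number of pairs of edges that share an orbit in both actions, up to a well-concentrated remainder.
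- For $r\le\delta n$ we bound the second moment by viewing it as a spin system at high temperature. This loses a factor $e^{O(\log^2n)}$, which we remove by computing the low-degree terms separately.
- For $r>\delta n$ we condition on the likelihood of the shared structure. The greedy construction shows that only $e^{o(n\log n)}$ such structures need to be controlled.

### 1.3 Connection to the literature

**Random graph matching.** The closest work is [WXY23] and its counterpart for recovery [WXY22]. Ding and Du [DD23] found the sharp detection threshold for sparse parent graphs. These papers concern two graphs. Our conditioning follows the strategy of [WXY23], which builds on [BI13, AV14], with the rank $r$ replacing the number of fixed points.

**Asymmetry of random graphs.** Erdős and Rényi [ER63] proved that random graphs are far from having any automorphism, and [KSV02, OWWZ14] give robust versions. Corollary 3 determines the second-order term for fixed-point-free involutions. Heuristics for finding approximate automorphisms are studied in [HHK+26]. Kunisky and Yu [KY24] give evidence that noisy random lifts of a fixed base graph are computationally hard to detect among sparse regular graphs. We know of no earlier information-theoretic threshold for Problem 1.

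**Methods.** The link between low-degree terms and the small-overlap part of a second moment appears in [BEH+22]. Our count of those terms resembles the moment method for patterned matrices [BDJ06]. Encoding a structure by a small greedily chosen part goes back to [KW82].

### 1.4 Notation and paper organization

Let $m=\binom n2$, and let $\mathcal S$ be a partition of $E$ into blocks of size at most $k$. We write $P_{\mathcal S}$ for the law in which each block has its own latent variable, and
$$\ell_{\mathcal S}=\frac{dP_{\mathcal S}}{d\mathcal Q}=\prod_{b\in\mathcal S}\ell_b,\qquad t(\mathcal S)=\sum_{b\in\mathcal S}\binom{|b|}2 .$$
Let $N_{\mathcal S}$ be the $E\times E$ indicator matrix of pairs of distinct edges in a common block. Then $\|N_{\mathcal S}\|\le k$ and $\|N_{\mathcal S}\|_F^2=2t(\mathcal S)$.

Put $\mathcal O=\mathcal O_{\rm id}$ and $M=t(\mathcal O)$. Let $T(\pi)=t(\mathcal O\wedge\mathcal O_\pi)$, where $\wedge$ is the common refinement. By symmetry we may take the true permutation to be the identity, so that $\pi$ has overlap $T(\pi)/M$.

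Edge orbits have size $k$, except those of the edges $\{i,gi\}$ with $g$ an involution. These have size $k/2$ and cover at most $kn/2$ edges. Thus $M\le km/2$, and
$$M=(1+o(1))\frac{n^2(k-1)}4\quad\text{if }k=o(n).\tag{1}$$

Except in Proposition 3 and in the edge count test, we assume
$$k\rho\to0,\qquad \rho^2kn=O(\log n).\tag{A}$$
In particular $\rho^2km=O(n\log n)$. Constants $C$ depend only on $p$ and the constant in (A), and all error terms are uniform in $\pi$ and $\mathcal S$.

Section 2 proves the positive results on detection. Section 3 bounds the second moment at small rank. Section 4 treats large rank and completes the proofs. Supporting calculations are in the appendices.

## 2 First Moment Method for Detection

The following lemma is proved in Appendix A.1.

**Lemma 1.** *Under (A), $I\asymp\rho^2$, and uniformly over blocks $b$ of size $\mu\le k$,*
$$\mathbb E_{\mathcal Q}[\ell_b\log\ell_b]=(1+o(1))\binom\mu2I,\qquad \mathbb E_{\mathcal Q}(\ell_b-1)^2=(1+o(1))\binom\mu2\rho^2 .$$

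### 2.1 Proof of Theorem 1: positive part

We may add noise to $X$, by resampling entries or by mixing in an independent Wigner matrix. This keeps us within the model and lowers $I$ continuously. So we assume $\beta=1+\epsilon/4$, and then (A) holds.

Under $P_{\mathcal O}$, the variable $\log\ell_{\rm id}$ is a sum of independent terms. By Lemma 1 and (1), its mean is $\beta H+o(H)$. Since $y\log^2y\le C(y-1)^2$, its variance is $O(\rho^2M)=o(H^2)$. Hence $\log\ell_{\rm id}=\beta H+o(H)$ with high probability.

The centralizer of $\Gamma$ has at least $(n/k)!$ elements, since it can permute the vertex orbits arbitrarily. So there are at most $n!/(n/k)!\le e^H$ distinct partitions $\mathcal O_\pi$. By Markov's inequality and a union bound,
$$\mathcal Q\big(\max_\pi\ell_\pi\ge e^{(1+\epsilon/8)H}\big)\le e^{-\epsilon H/8}.$$
This proves strong detection. It also shows that, with high probability under $P_{\mathcal O}$,
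$$L\ge e^{-H}\ell_{\rm id}=e^{(\beta-1)H+o(H)}.\tag{2}$$

### 2.2 Proof of Theorem 2: positive part

Suppose $k\rho\ge c>0$ along a subsequence. The sum $\sum_eX_e$ has the same mean under both hypotheses, and its variance is larger under $\mathcal P$ by a factor of at least $1+(k/2-1)\rho$. It is asymptotically normal under both, as checked in Appendix A.4. Thresholding its absolute deviation therefore gives weak detection, and strong detection if $k\rho\to\infty$.

## 3 Unconditional Second Moment Method and Obstructions

### 3.1 Overlap of two actions

Fix $\pi$ and write $h\cdot i=\pi^{-1}h\pi(i)$. Below, $g$ and $h$ range over $\Gamma\setminus\{1\}$.

Call $(i,g,h)$ an *agreement* if $gi=h\cdot i$, that is, if $\pi(gi)=h\pi(i)$. Let $a_{gh}$ be the number of agreements with given $(g,h)$. By freeness, $(i,g)$ determines $h$, so $\sum a_{gh}\le kn$. Call an edge $\{i,j\}$ *crossed* for $(g,h)$ if $gi=h\cdot j$ and $gj=h\cdot i$. Let $c_{gh}\le n/2$ be the number of crossed edges.

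If distinct edges $e,f$ share a block of $\mathcal O\wedge\mathcal O_\pi$, then $f=ge=h\cdot e$ for some $(g,h)$. Either both ends of $e$ give agreements, or $e$ is crossed. Therefore
$$2T\le\sum_{g,h}\Big[\binom{a_{gh}}2+c_{gh}\Big].\tag{3}$$

For a set $R$ of pairs $(g,h)$, let $G_R$ be the graph on $[n]$ with an edge $\{i,gi\}$ for each agreement having $(g,h)\in R$. Its *rank* is $n$ minus its number of components. Each component lies in a vertex orbit, so it has at most $k$ vertices. Put
$$\Lambda=n/\log^4n,\qquad\Lambda'=\lceil4n/\log^2n\rceil .$$
Choose $R$ to maximize $\operatorname{rank}(G_R)-\Lambda|R|$, breaking ties by a fixed rule, and let $r=r(\pi)$ be the resulting rank. Comparison with $R=\emptyset$ gives $|R|\le r/\Lambda\le\log^4n$. In particular, $r=0$ or $r\ge\Lambda$.

Call a component of $G_R$ *large* if it has more than $\log^2n$ vertices, and *small* otherwise. An agreement $(i,g,h)$ is *captured* if $i$ and $gi$ lie in the same component, or both lie in large components.

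Declare $\{i,j\}$ equivalent to itself, and to $\{gi,gj\}$ whenever $(i,g,h)$ and $(j,g,h)$ are captured agreements for some $h$. Captured agreements are closed under inversion and nontrivial composition, so this is an equivalence relation. Its classes form a partition $\mathcal S_\pi$ that refines both $\mathcal O$ and $\mathcal O_\pi$. Finally, let
$$Y=\rho^2\sum_{g,h}\big[\min(a_{gh},\Lambda')^2+c_{gh}\big].$$

**Proposition 1.** *For every $\pi$:*

*(a) $t(\mathcal S_\pi)\le(1+o(1))knr/4$ and $T-t(\mathcal S_\pi)\le kn\Lambda'+k^2n$.*

*(b) $\rho^2T\le C(r^2/n)\log n+Y$.*

*Moreover, for uniformly random $\pi$:*

*(c) $\mathcal S_\pi$ takes at most $e^{O(n\log\log n)}$ values.*

*(d) $\mathbb P(r=x)\le n^{-(1-o(1))x}$, uniformly in $x\ge1$.*

*(e) $\mathbb Ee^{AY}=O(1)$ for every constant $A$.*

*Proof.* Write $a_{gh}=a'_{gh}+a''_{gh}$, counting captured and uncaptured agreements separately.

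Each uncaptured agreement joins a small component to another component. For fixed $(g,h)$, a small component meets at most $2\log^2n$ of them. Adding $(g,h)$ to $R$ would thus raise the rank by at least $a''_{gh}/(4\log^2n)$. By maximality, $a''_{gh}\le\Lambda'$.

Next count captured agreements $(i,g,h)$ by the component $U$ containing $i$. A small $U$ contributes at most $|U|(|U|-1)\le k(|U|-1)$. A large $U$ contributes at most $k|U|=(1+o(1))k(|U|-1)$. At most $2r$ vertices lie in nontrivial components. Hence
$$\sum a'_{gh}\le(1+o(1))kr,\qquad a'_{gh}\le\min(n,2r).$$

Part (a) now follows from
$$2t(\mathcal S_\pi)\le\sum\binom{a'_{gh}}2,\qquad 2(T-t(\mathcal S_\pi))\le\sum(a''_{gh}a_{gh}+c_{gh}).$$
Part (b) follows from (3), from $\binom a2\le a'^2+a''^2$, and from (A).

For (c) and (d), take a rooted spanning forest of $G_R$. Each non-root vertex $i$ has a label $(g,h,\pm)\in R\times\{\pm\}$ such that its parent is $g^{\pm1}i$ and $\pi(g^{\pm1}i)=h^{\pm1}\pi(i)$.

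Record $R$, the labels, and the value of $\pi$ at the root of each large component. The number of possible records is at most
$$n^{3\log^4n}\,(2\log^4n+1)^n\,n^{n/\log^2n}.$$
Composing labels along paths determines every agreement within a component, and determines $\pi$ on all large components. So the record determines $\mathcal S_\pi$, proving (c).

For (d) we may assume $x\ge\Lambda$. Given $R$, there are at most $\binom nx(2|R|)^x$ labeled forests with $x$ edges. One that covers $v\le2x$ vertices allows at most $n^{v-x}$ restrictions of $\pi$ to those vertices. Each restriction has probability at most $(e/n)^v$. Therefore
$$\mathbb P(r=x)\le n^{3\log^4n}\Big(\frac{2e^3\log^4n}{x}\Big)^x=n^{-(1-o(1))x}.$$

For (e), select $\min(a_{gh},\Lambda')$ agreements for each $(g,h)$. An *item* is either an ordered pair of selected agreements with the same $(g,h)$, possibly equal, or a crossed edge together with its $(g,h)$. Then $Y$ is $\rho^2$ times the number of items. Each item is certified by the values of $\pi$ at no more than four vertices.

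Let $y_i$ be $\rho^2$ times the number of items whose certificate uses $i$. A vertex is used by at most $2k$ agreements, and by at most two crossed edges for each $(g,h)$. So
$$y_i\le\omega:=\rho^2(4k\Lambda'+2k^2)=o(1),\qquad\sum_iy_i^2\le4\omega Y.$$
Every other permutation $\pi'$ satisfies $Y(\pi')\ge Y(\pi)-\sum_{i:\pi'(i)\ne\pi(i)}y_i$. Let $d$ be the convex distance from $\pi$ to $\{Y\le1\}$, defined in Appendix B. Then $Y\le1+2\sqrt{\omega Y}\,d$, so $Y\le2+4\omega d^2$.

A given agreement has probability $1/(n-1)$. Two agreements on disjoint vertex pairs have probability $O(n^{-2})$. So does a given crossing, since freeness forces its four vertices to be distinct. Thus $\mathbb Ea_{gh}^2$ and $\mathbb Ec_{gh}$ are $O(1)$, and $\mathbb EY=O(k^2\rho^2)=o(1)$. Lemma 3 now gives $\mathbb Ee^{d^2/16}\le2$, which proves (e). ∎

### 3.2 Second moment calculation

Let $\Psi_\pi(\rho)=\mathbb E_{\mathcal Q}[\ell_{\rm id}\ell_\pi]$, so that $\mathbb E_{\mathcal Q}L^2=\mathbb E_\pi\Psi_\pi(\rho)$. Appendix A.3 proves the following.

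**Proposition 2.** *Let $\mathcal S$ refine both $\mathcal O$ and $\mathcal O_\pi$.*

*(a) $\Psi_\pi$ is a power series in $\rho$ with nonnegative coefficients, and*
$$\log\Psi_\pi(2\rho)\le C\rho^2T+C\log^2n.$$

*(b) $\log\mathbb E_{P_{\mathcal O}}[\ell_\pi/\ell_{\mathcal S}]\le C\rho^2(T-t(\mathcal S))+o(n\log n)$.*

*(c) For $0<u\le1$, $\ \log\mathbb E_{P_{\mathcal O}}[\ell_{\mathcal S}^u]\le uI\,t(\mathcal S)+Cu^2n\log n+o(n\log n)$.*

Let $\Psi_\pi^{\le D}$ be the part of this series of degree at most $D$.

**Proposition 3** (Low-degree terms). *Fix $\delta>0$ and $A\ge1$. If $k\rho\to0$, $\rho\le n^{-\delta}$ and $D=\lceil\log^An\rceil$, then $\mathbb E_\pi\Psi_\pi^{\le D}(\rho)=1+o(1)$.*

*Proof.* Let $(f_\alpha)$ be the standard orthonormal polynomial basis of $L^2(\mathcal Q)$. It is indexed by graphs $\alpha$ on $[n]$, or by multigraphs in the Gaussian model. If $\alpha$ has $j\le D$ edges, counted with multiplicity, then
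$$\mathbb E_{P_{\mathcal O}}f_\alpha=\rho^{j/2}\prod_Oc_O,$$
with the product over the orbits that $\alpha$ uses. Here $c_O$ is a moment of the standardized parent bit, or the mean of a product of normalized Hermite polynomials of $\xi_O$.

If $\alpha$ uses only one distinct edge of $O$, then $c_O=0$. Otherwise, if $O$ carries $b$ edges counted with multiplicity, then $|c_O|\le D^{3(b-2)}$. Indeed, $c_O=1$ for $b=2$, and $|c_O|\le\max(C^b,b^{b/2})$ in general. By Parseval's identity,
$$\mathbb E_\pi\Psi_\pi^{\le D}(\rho)=\sum_{\alpha:\ j\le D}(\mathbb E_{\mathcal P}f_\alpha)^2 .$$

Fix an isomorphism class $K$ with $j\ge1$ edges, $v$ vertices, none isolated, and $\kappa$ components. Suppose $z$ components are single simple edges. The others have $j'=j-z$ edges and $v'=v-2z$ vertices in total. For a copy $\alpha$ of $K$, the number $\mathbb E_{\mathcal P}f_\alpha$ is the average of $\mathbb E_{P_{\mathcal O}}f_{\iota(K)}$ over injections $\iota:V(K)\to[n]$.

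*Patterns.* An injection with a nonzero contribution sorts the edges of $K$ by orbit into $\nu$ classes, each with at least two distinct edges. Orient the edges so that those in a class are translates of each other. Call the classes and orientations a *pattern*, and put $y=j-2\nu\ge0$. There are at most $2^j\nu^j/\nu!\le(2e)^jj^{j-\nu}$ patterns with $\nu$ classes.

We count the injections with a given pattern. By freeness, distinct edges in a class have distinct tails and distinct heads. So the pattern forces each vertex to share its vertex orbit with another vertex, and the vertex orbits can be chosen in at most $(n/k)^{v/2}$ ways.

After fixing a base point in each vertex orbit, each vertex has a position $x\in\Gamma$. The element $x_{\rm tail}^{-1}x_{\rm head}$ is constant on each class. The positions are therefore determined in either of two ways:

- by one element per class and one position per component;
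- by the positions of the $v'$ vertices outside the single edges, one position per single edge, and one element for each class made only of single edges. There are at most $z/2$ such classes.

Hence the positions can be chosen in at most $k^\gamma$ ways, where $\gamma=\min(\nu+\kappa,\ v'+3z/2)$.

*Summation.* The class $K$ has at most $n^v/z!$ copies and at least $n^v/2$ injections. Its total contribution is thus at most
$$\frac4{z!}\Big[\sum_\nu(2e)^jj^{j/2}(D^3\sqrt j)^y\,(k\rho)^{j/2}k^{-\lambda}\Big]^2,\qquad\lambda=\frac{j+v}2-\gamma,$$
where $\nu$ ranges over the values that occur. The two terms in $\gamma$ give
$$\lambda\ge\frac y2+\frac v2-\kappa,\qquad\lambda\ge\frac{j'-v'}2 .$$

A component with $w\ge3$ vertices adds at least $w/6$ to $v/2-\kappa$, and a two-vertex component adds zero. Also, $y$ is at least the number of multiple edges, because a class containing $a\ge1$ of them has size at least $\max(2a,3)$. So $\lambda\ge v'/6$. Combining these bounds gives $\lambda\ge\lambda_0:=\max(y/2,j'/8)$. Note that $\lambda_0\le j/2$.

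Put $\tilde k=\max(k,\rho^{-1/2})\ge n^{\delta/2}$ and $\theta=\tilde k\rho=o(1)$. Then
$$(D^3\sqrt j)^y(k\rho)^{j/2}k^{-\lambda}\le\theta^{j/2}(D^8/\tilde k)^{\lambda_0}\le\theta^{j/2}(D^8/\tilde k)^{j'/8}.$$
Since $j^j/z!\le e^jD^{j'}$, the class contributes at most $(C\theta)^j(D^3\tilde k^{-1/4})^{j'}$. There are at most $(2D)^{2j'}$ classes with given $(z,j')$, and $D^5\tilde k^{-1/4}\to0$. The sum over all nonempty classes is therefore $O(\theta)$. ∎

**Proposition 4** (Small rank). *There is a constant $\delta>0$ such that*
$$\mathbb E_\pi\big[\Psi_\pi(\rho)\mathbf 1\{r\le\delta n\}\big]\le1+o(1).$$

*Proof.* By Propositions 1(b) and 2(a), we can choose $\delta$ so that, for $r\le\delta n$,
$$\Psi_\pi(2\rho)\le n^{r/8}\exp(CY+C\log^2n).$$
Let $\mathcal G=\{r=0,\ Y\le\log^3n\}$ and $D=\lceil\log^4n\rceil$. On $\mathcal G$, the terms of degree above $D$ sum to at most $2^{-D}\Psi_\pi(2\rho)=o(1)$. The coefficients are nonnegative, so Proposition 3 gives $\mathbb E[\Psi_\pi(\rho)\mathbf 1_{\mathcal G}]\le1+o(1)$.

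By Proposition 1(d,e), $\mathbb P(\mathcal G^c)=O(e^{-\log^3n})$. Hölder's inequality bounds the remaining contribution by
$$e^{C\log^2n}\,(\mathbb En^{r/2})^{1/4}\,(\mathbb Ee^{4CY})^{1/4}\,\mathbb P(\mathcal G^c)^{1/2}=o(1).\qquad∎$$

### 3.3 Obstruction from coinciding actions

The restriction on $r$ cannot be dropped. The event $\mathcal O_\pi=\mathcal O$ has probability at least $e^{-H}$, and on it $\Psi_\pi=e^{(1+o(1))\rho^2M}$ by Lemma 1. For $k=o(n)$, the second moment thus diverges once $kn\rho^2\ge(4+\epsilon)\log n$. In the Gaussian model this is half the true threshold.

## 4 Conditional Second Moment Method

### 4.1 Conditioning on the shared structure

**Proposition 5.** *With high probability under $P_{\mathcal O}$, simultaneously for all nonempty $\mathcal A\subset S_n$,*
$$\frac1{n!}\sum_{\pi\in\mathcal A}\ell_\pi\le\exp\Big(\max_{\pi\in\mathcal A}\big[I\,t(\mathcal S_\pi)-r(\pi)\log n\big]+o(n\log n)\Big).$$

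*Proof.* Fix $u\in(0,1]$. By Proposition 2(c) and Markov's inequality, each partition $\mathcal S$ in the range of $\pi\mapsto\mathcal S_\pi$ satisfies
$$P_{\mathcal O}\big(\log\ell_{\mathcal S}>I\,t(\mathcal S)+(C+1)un\log n\big)\le e^{-u^2n\log n+o(n\log n)}.$$
Take a union bound using Proposition 1(c), and let $u\to0$ slowly. With high probability,
$$\log\ell_{\mathcal S_\pi}\le I\,t(\mathcal S_\pi)+o(n\log n)\quad\text{for all }\pi.\tag{4}$$

Proposition 1(a) and (A) give $\rho^2(T-t(\mathcal S_\pi))=o(n)$. By Propositions 2(b) and 1(d), it follows that
$$\mathbb E_{P_{\mathcal O}}\Big[\frac1{n!}\sum_\pi n^{r(\pi)}\frac{\ell_\pi}{\ell_{\mathcal S_\pi}}\Big]\le e^{o(n\log n)}.$$
By Markov's inequality, the sum itself obeys a bound of the same form with high probability. Combining this with (4) proves the claim. ∎

### 4.2 Impossibility of weak detection

In the negative parts of both theorems, (A) holds and $\beta\le1-\epsilon/4$ for some fixed $\epsilon>0$. For Theorem 2 this is because $\rho^2kn=(k\rho)^2n/k=o(\log n)$.

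Write $L=L_0+L_1$, where $L_0$ collects the permutations with $r(\pi)\le\delta n$. Proposition 4 says that $\mathbb E_{P_{\mathcal O}}L_0\le1+o(1)$. By Proposition 1(a),
$$I\,t(\mathcal S_\pi)\le(\beta+o(1))\,r(\pi)\log n.$$
Proposition 5 therefore shows that the event $\mathcal E=\{L_1\le1/n\}$ has $P_{\mathcal O}$-probability $1-o(1)$.

The law of $L$ is the same under $P_{\mathcal O}$ and $\mathcal P$, and $\mathbb E_{\mathcal P}[1/L]\le1$. Hence
$$\mathbb E_{P_{\mathcal O}}\big[(L+L^{-1}-2)\mathbf 1_{\mathcal E}\big]\le\mathbb E_{P_{\mathcal O}}L_0+\frac1n+1-2P_{\mathcal O}(\mathcal E)\le o(1).$$
The integrand is nonnegative, so $L\to1$ in probability under $\mathcal P$. Thus $\mathrm{TV}(\mathcal P,\mathcal Q)=\mathbb E_{\mathcal P}(1-1/L)_+\to0$. ∎

### 4.3 Recovery

Let $k=o(n/\log n)$, and write $x(\pi)=T(\pi)/M$. By Proposition 1(a) and (1),
$$t(\mathcal S_\pi)=(x(\pi)+o(1))M,\qquad r(\pi)\log n\ge(x(\pi)-o(1))H.$$
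Since $IM=(\beta+o(1))H$, Proposition 5 becomes
$$\frac1{n!}\sum_{\pi\in\mathcal A}\ell_\pi\le\exp\Big(\max_{\pi\in\mathcal A}(\beta-1)x(\pi)H+o(H)\Big).\tag{5}$$
The posterior probability of $\mathcal A$ is the left side divided by $L$.

Above the threshold, reduce to $\beta=1+\epsilon/4$ as in Section 2.1. For each fixed $\delta'>0$, (2) and (5) show that $\{x\le1-\delta'\}$ has vanishing posterior probability. So a posterior sample has expected overlap $1-o(1)$.

Below the threshold, $L\to1$ in probability, and (5) shows that $\{x\ge\delta'\}$ has vanishing posterior probability. So a posterior sample has expected overlap $o(1)$. Let $N$ be the matrix $N_{\mathcal O_\pi}$ for the true permutation. The expected overlap of a posterior sample equals $\mathbb E\|\mathbb E[N\mid X]\|_F^2/(2M)$. For any estimator, Cauchy–Schwarz now gives
$$\frac{\mathbb E\langle N_{\mathcal O_{\hat\pi}},N\rangle}{2M}\le\Big(\frac{\mathbb E\|\mathbb E[N\mid X]\|_F^2}{2M}\Big)^{1/2}=o(1).$$
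This completes the proof of Theorem 1. ∎

### 4.4 Proof of Corollary 3

A fixed-point-free involution has $M=n(n-2)/4$ edge orbits of size two. The number of changes needed to make it an automorphism is the number of these orbits whose two entries differ.

Under $\mathcal G(n,1/2)$ this number is $\mathrm{Bin}(M,1/2)$, and there are at most $n^{n/2}$ involutions to consider. Hoeffding's inequality and a union bound give the lower bound.

For the upper bound, take $k=2$, $p=1/2$ and $s=1-\eta$, with $\rho=(2-\epsilon)\sqrt{\log n/n}$. Then $q=1/2$ and $I\sim\rho^2/2$, so $\mathrm{TV}(\mathcal P,\mathcal Q)\to0$ by Theorem 1. Under $\mathcal P$, the planted involution needs $\mathrm{Bin}(M,(1-\rho)/2)$ changes. This is $n^2/8-(1+o(1))\rho n^2/8$ with high probability. An involution with this property therefore also exists with high probability under $\mathcal Q$. Now let $\epsilon\to0$. ∎

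## 5 Conclusion and Open Questions

We have located the threshold for weak detection of a free action of any finite group, in the Gaussian model and for dense parent graphs. For $k=o(n/\log n)$ it is also the threshold for strong detection and for recovery. Three questions are not settled here.

1. When $k=\Omega(n/\log n)$ and $k\rho=\Theta(1)$, we have not determined whether strong detection is possible. For $k\gg n/\log n$, we expect the edge count to be asymptotically optimal.
2. We keep $p$ fixed. For $p=n^{-\alpha}$, we expect a threshold given by a densest substructure, as in [DD23].
3. Remark 1 shows that fixed points can lower the threshold. What is the threshold for a permutation of arbitrary cycle type?

## Appendix A Supplementary Proofs

In the Erdős–Rényi model, let $\xi$ be the standardized parent bit, which is bounded. Given $\xi$, an entry has likelihood ratio $1+\xi\varphi(X_e)$, where
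$$\varphi(x)=\sqrt\rho\,\frac{x-q}{\sqrt{q(1-q)}},\qquad\mathbb E_{\mathcal Q}\varphi^2=\rho.$$
This ratio is nonnegative for both values of $\xi$, so $|\varphi|\le C$.

Since $\xi$ takes two values, a block $b$ has conditional likelihood ratio $\ell_b+\xi\Delta_b$ for some function $\Delta_b$ with $\mathbb E_{\mathcal Q}\Delta_b=0$. Here $\ell_b>0$ because $\rho<1$, and $\mathbb E[\xi\mid X_b]=\Delta_b/\ell_b$. We have
$$\mathbb E_{\mathcal Q}\Delta_b^2\le C|b|\rho,\qquad w_b:=\mathbb E_{\mathcal Q}[\Delta_b^2/\ell_b]\le C|b|\rho.\tag{6}$$
The first bound follows from $\mathbb E_{\mathcal Q}[\ell_b^2+\Delta_b^2]=\mathbb E(1+\xi^2\rho)^{|b|}$. The second follows from Pinsker's inequality, as $\xi$ has mutual information at most $|b|\rho$ with $X_b$.

Write $\psi(y)=(1+y)\log(1+y)-y$. The function $\psi(y)/y^2$ is continuous, positive and at most $1$ on $[-1,\infty)$.

### A.1 Proof of Lemma 1

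In the Gaussian model, the two quantities are $-\frac12\log\det(\mathrm{Id}+\rho N)$ and $\det(\mathrm{Id}-\rho^2N^2)^{-1/2}-1$. Here $N$ has the eigenvalue $\mu-1$ once and $-1$ otherwise. Expanding in $\mu\rho=o(1)$ proves the lemma.

In the Erdős–Rényi model, the second quantity equals $\sum_{j\ge2}\binom\mu j(\mathbb E\xi^j)^2\rho^j$, which is dominated by $j=2$. By the chain rule, the first equals
$$\sum_{i<j}I(X_i;X_j\mid X_1,\dots,X_{i-1}).$$
Let $x$ and $v$ be the conditional mean and variance of $\xi$ given $X_1,\ldots,X_{i-1}$. The $(i,j)$ term is the expectation of
$$J(x)=\mathbb E_{\mathcal Q}\Big[uu'\,\psi\Big(\frac{v\varphi\varphi'}{uu'}\Big)\Big],\qquad u=1+x\varphi,\quad u'=1+x\varphi',$$
where $\varphi$ and $\varphi'$ are evaluated at independent entries.

As $\varphi$ is bounded, $I=J(0)\asymp\rho^2$, and $J(x)/J(0)\to1$ as $x\to0$, uniformly in $n$. Also $u,u'\ge p(1-p)v$, so $J(x)\le C\rho^2$ for every $x$. Finally, $\mathbb Ex^2\le Ck\rho\to0$ by (6). Each term is therefore $(1+o(1))I$. ∎

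### A.2 A high-temperature bound

**Lemma 2.** *Take a bipartite multigraph with edge weights $w_e\ge0$, whose total weight at each vertex is at most $\theta$. Place independent copies of $\xi$ on its vertices. If $\theta$ is smaller than a constant depending on $p$, then*
$$\log\mathbb E\prod_{e=ab}(1+w_e\xi_a\xi_b)\le C\sum_{\{e,f\}\ \mathrm{parallel}}w_ew_f+C\theta^2\sum_ew_e^2 .$$

*Proof.* Let $a$ range over the left vertices and $b$ over the right vertices, and let $\xi$ now denote the vector of left spins. Let $W_{ab}$ be the total weight between $a$ and $b$. Put
$$S_b=\sum_aW_{ab}\xi_a,\qquad\sigma_b^2=\sum_aW_{ab}^2.$$
Integrating out the right spins turns the expectation into $\mathbb Ee^F$, where $F=\sum_b\log f_b$ and
$$f_b=\mathbb E_{\xi_b}\prod_{e=ab}(1+w_e\xi_a\xi_b)\in[1/2,2].$$

The left spins are independent and centered. So $\mathbb Ef_b-1$ is at most $C$ times the sum of $w_ew_f$ over parallel pairs at $b$. Hence $\mathbb EF\le C\sum_{\rm parallel}w_ew_f$.

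If one factor with left end $a$ is removed from the product defining $f_b$, the rest equals $1+O(|S_b|+\sigma_b)$. This holds throughout the interval between the two values of $\xi_a$. Since $\mathbb E\xi_b=0$, differentiating in $\xi_a$ shows that flipping it changes $\log f_b$ by at most $CW_{ab}(|S_b|+\sigma_b)$.

Let $D_aF$ be the resulting change in $F$. By Cauchy–Schwarz,
$$\sum_a(D_aF)^2\le C\theta^2\big(\|W^{\mathsf T}\xi\|^2+\|W\|_F^2\big).$$
Let $G$ be a standard Gaussian vector and $\lambda=O(\theta^2)$. Hoeffding's lemma and $\|W\|\le\theta$ give
$$\mathbb Ee^{\lambda\|W^{\mathsf T}\xi\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle WG,\xi\rangle}\le\mathbb Ee^{C\lambda\|WG\|^2}\le e^{C'\lambda\|W\|_F^2}.$$
Now apply Lemma 4, and use $\|W\|_F^2=\sum_ew_e^2+2\sum_{\rm parallel}w_ew_f$. ∎

### A.3 Proof of Proposition 2

**Erdős–Rényi model.** Let $O(e)$ and $O'(e)$ be the orbits of $e$ in $\mathcal O$ and $\mathcal O_\pi$. With independent spins $\xi$ and $\xi'$ for the two partitions,
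$$\Psi_\pi(\rho)=\mathbb E\prod_{e\in E}\big(1+\rho\,\xi_{O(e)}\xi'_{O'(e)}\big).$$
Either $\xi$ or $-\xi$ has all moments nonnegative, and the product is unchanged when every spin changes sign. So the coefficients are nonnegative. Lemma 2 with weights $2\rho$ and $\theta=2k\rho$ gives (a), because $k^2\rho^4m=O(\log^2n)$.

For (b), integrating block by block gives
$$\mathbb E_{\mathcal Q}\Big[\frac{\ell_{\rm id}\ell_\pi}{\ell_{\mathcal S}}\Big]=\mathbb E\prod_{b\in\mathcal S}\big(1+w_b\,\xi_{O(b)}\xi'_{O'(b)}\big).$$
Apply Lemma 2 with (6) and $\theta=Ck\rho$. Parallel blocks contribute at most $C\rho^2(T-t(\mathcal S))$. The other term is $O((k\rho)^2\rho^2km)=o(n\log n)$.

For (c), put $A_b=\mathbb E_{\mathcal Q}\ell_b^{1+u}\ge1$ and $B_b=\mathbb E_{\mathcal Q}[\Delta_b(\ell_b^u-1)]$. Then
$$\mathbb E_{P_{\mathcal O}}\ell_{\mathcal S}^u=\prod_{O\in\mathcal O}\mathbb E_\xi\prod_{b\subset O}(A_b+\xi B_b).$$
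Since $|y^u-1|\le|y-1|$, Lemma 1 and (6) give $|B_b|\le C(|b|\rho)^{3/2}$. By Hoeffding's lemma, the factor of an orbit $O$ is at most $e^{C(k\rho)^3}\prod_{b\subset O}A_b$. There are at most $2m/k$ orbits, and $(m/k)(k\rho)^3=o(n\log n)$.

Comparing second derivatives shows that, for $y\ge0$,
$$y^{1+u}-1-(1+u)(y-1)\le u(1+u)\big[\psi(y-1)+u(y-1)^2/2\big].$$
Set $y=\ell_b$, take expectations, and apply Lemma 1. This bounds $\sum_b\log A_b$ as required.

**Gaussian model.** Here $P_{\mathcal S}=\mathcal N(0,\mathrm{Id}+\rho N_{\mathcal S})$. Let $N=N_{\mathcal O}$ and $N'=N_{\mathcal O_\pi}$. Then
$$\log\Psi_\pi(\rho)=-\tfrac12\log\det(\mathrm{Id}-\rho^2NN')=\sum_{j\ge1}\frac{\rho^{2j}}{2j}\operatorname{tr}(NN')^j .$$
All traces are nonnegative, and the first equals $2T$. For $j\ge2$, the $j$th is at most $k^{2j-4}\|NN'\|_F^2$. Since $N^2\le k(N+\mathrm{Id})$ entrywise, and likewise for $N'$, we have $\|NN'\|_F^2\le k^2(2T+m)$. This proves (a).

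Now take at most three partitions $\mathcal S_a$, with matrices $N_a$ and exponents $u_a\in[-1,1]$. Evaluating the Gaussian integral and expanding the log-determinants to second order gives
$$\log\mathbb E_{\mathcal Q}\prod_a\ell_{\mathcal S_a}^{u_a}=\frac{\rho^2}4\Big[\Big\|\sum_au_aN_a\Big\|_F^2-\sum_au_a\|N_a\|_F^2\Big]+O(k\rho\cdot\rho^2km).$$
For $(\mathcal O,\mathcal O_\pi,\mathcal S)$ with exponents $(1,1,-1)$, the main term is $\rho^2(T-t(\mathcal S))$. For $(\mathcal O,\mathcal S)$ with exponents $(1,u)$, it is $(u+u^2)\rho^2t(\mathcal S)/2$. Since $I\sim\rho^2/2$, these prove (b) and (c). ∎

### A.4 Normality of the edge count

Only the Erdős–Rényi model needs an argument. Let $k\to\infty$ and $k\rho\ge c$, and put $\bar q=q(1-q)$. Boundedness of $\varphi$ gives $\rho\le C\bar q$, so $k\bar q=\Omega(1)$. Hence $m\bar q\to\infty$, which settles the null.

Under $P_{\mathcal O}$, the edge count is a sum of at least $(n-1)/2$ independent orbit counts. Each has variance of order $V=k\bar q+k^2(s-\eta)^2=\Omega(1)$. Each is binomial given its parent bit, so its fourth central moment is $O(V^2)$. Lyapunov's condition therefore holds. ∎

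## Appendix B Concentration Inequalities

For $\mathcal A\subset S_n$, the *convex distance* is
$$d(\pi,\mathcal A)=\sup_{y\ge0,\ \|y\|_2=1}\ \min_{\pi'\in\mathcal A}\sum_{i:\pi(i)\ne\pi'(i)}y_i .$$

**Lemma 3** ([Tal95, Theorem 5.1]). *For uniform $\pi\in S_n$ and nonempty $\mathcal A$, $\ \mathbb P(\mathcal A)\,\mathbb Ee^{d(\pi,\mathcal A)^2/16}\le1$.*

**Lemma 4** (Special case of [BLM03, Theorem 2]). *Let $F$ be a function of finitely many independent two-valued variables, and let $D_aF$ be its change when the $a$th variable is flipped. Then*
$$\log\mathbb Ee^F\le\mathbb EF+\log\mathbb E\exp\Big(2\sum_a(D_aF)^2\Big).$$
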